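# Optimizing the reference in retrodictive tests: a transition at Rényi order 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retrodictive test compares two quantum states through a forward and a reverse classical process, both built from a reference state. Particular references are known to give the standard, geodesic, and maximal quantum divergences. We ask how similar the two processes can be made when the reference is optimized too. For full-rank states in finite dimension and Rényi orders $0<\alpha<1$, the optimum equals the classical divergence between the ordered spectra up to a dimension-independent constant, whose best value we determine. For many copies and collective references, we prove a single-letter formula for the optimal rate at every order $0<\alpha\le3/2$. It depends only on the spectra. In particular, the relative-entropy rate vanishes exactly when the two states have the same entropy. For $3/2<\alpha\le2$, the rate is instead positive for any two distinct states. Among the orders $0<\alpha\le2$, distinct states with the same spectrum therefore have zero rate if and only if $\alpha\le3/2$. If the reference must commute with one of the states, the optimal relative entropy is either Umegaki's or Keyl's rate function for state estimation.

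## 1 Introduction

Bayesian retrodiction requires a prior. When irreversibility is measured by comparing a process with its retrodicted counterpart, the result therefore reflects both the experiment and the prior. It is natural to ask how much irreversibility remains for every choice of prior.

Buscemi's retrodictive tests [1] make this question precise. Two devices prepare prescribed states $\rho$ and $\sigma$, and each can also prepare a common reference $\gamma$. Each device is read out by the Petz transpose of the other, which gives two laws $F$ and $R$ on pairs of classical labels. For fixed $\gamma$, Ref. [1] minimizes every operator-convex $f$-divergence between these laws over the devices. The references $\gamma\propto\sigma^t$, with $0\le t\le1$, yield the geodesic divergences of Capel and Costa Rico [2], which run from the standard divergences to Matsumoto's maximal ones [3]. Along this path, the Rényi divergences of order at most two are smallest at the flat reference [2]. One might thus expect the flat reference to be optimal among all references.

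We show that it can be far from optimal, even when $\rho$ and $\sigma$ commute. For full-rank states and Rényi orders below one, a suitable reference hides the relative position of the two eigenbases up to a bounded error. What remains is the divergence between the decreasingly ordered spectra.

For many copies, the eigenvectors can be hidden at all orders up to $3/2$, and we compute the resulting rate. For relative entropy it is
$$\min\{D(\omega\Vert\rho):S(\omega)=S(\sigma)\},$$
where $S$ is the von Neumann entropy. Between orders $3/2$ and $2$, every reference obeys a lower bound in terms of the fidelity, with coefficient $(2\alpha-3)/(\alpha-1)$. The eigenvectors thus reappear precisely above order $3/2$.

Ordered spectra are familiar from minimizing quantum divergences over unitary orbits [4,5], and the entropy constraint from work extraction by collective unitaries [6]. Here neither state is rotated, and above order one the reference can achieve more than any rotation. Freedom in an auxiliary state has also been studied for other purposes. Aw and Sidajaya select a prior to force the conclusion of a Petz update [7], and Afham and Ferrie study a different family of fidelities and divergences that depend on a base point [8]. To our knowledge, the optimization considered here has not been studied.

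Section 2 sets up the problem, and Section 3 treats a single copy. Section 4 constructs the references needed between orders $1$ and $3/2$, and Section 5 derives the rate. Section 6 shows that the order $3/2$ cannot be exceeded.

## 2 Retrodictive tests with a free reference

Unless stated otherwise, states are faithful and act on a space of finite dimension $d\ge2$. The eigenvalues of $\rho$ and $\sigma$ are $r_1\ge\dots\ge r_d$ and $s_1\ge\dots\ge s_d$, and their fidelity is $\Phi=\Vert\sqrt\rho\sqrt\sigma\Vert_1$. Logarithms are natural. Standard facts of matrix analysis are used as in [9].

### 2.1 The optimization

An *admissible implementation* [1] consists of finite families of states $\tau_i,\upsilon_j$, not necessarily faithful, and probability distributions $\mathbf a,\mathbf b,\mathbf g,\mathbf h$, the last two strictly positive, such that
$$\sum_ia_i\tau_i=\rho,\qquad\sum_jb_j\upsilon_j=\sigma,\qquad\sum_ig_i\tau_i=\sum_jh_j\upsilon_j=\gamma.$$
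Put $H=\gamma^{-1/2}$. The forward and reverse laws are
$$F_{ij}=a_ih_j\operatorname{Tr}[\tau_iH\upsilon_jH],\qquad R_{ij}=g_ib_j\operatorname{Tr}[\tau_iH\upsilon_jH].$$
Write the spectral decompositions
$$A=H\rho H=\sum_k\lambda_kP_k,\qquad B=H\sigma H=\sum_l\mu_lQ_l.$$
By [1, Theorem 3.1], one admissible implementation minimizes $D_f(R\Vert F)$ for all operator-convex $f$ with $f(1)=0$. Its laws are
$$F_{kl}=\lambda_k\operatorname{Tr}[H^{-1}P_kH^{-1}Q_l],\qquad R_{kl}=\mu_l\operatorname{Tr}[H^{-1}P_kH^{-1}Q_l].\tag{1}$$
For $0<\alpha\le2$, these laws therefore minimize the Rényi divergence
$$D_\alpha(R\Vert F)=\frac1{\alpha-1}\log\sum_{i,j}R_{ij}^\alpha F_{ij}^{1-\alpha},$$
where $D_1=D$ is the relative entropy.

**Definition 2.1.** For $0<\alpha\le2$, let
$$M_\alpha(\sigma\Vert\rho)=\inf_{\gamma>0}\,\min D_\alpha(R\Vert F),\qquad M_\alpha^\infty(\sigma\Vert\rho)=\lim_{n\to\infty}\frac1nM_\alpha(\sigma^{\otimes n}\Vert\rho^{\otimes n}),\tag{2}$$
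where the minimum is over the admissible implementations at reference $\gamma$.

Product references show that the sequence in (2) is subadditive, so the limit exists and equals the infimum over $n$. Both quantities are nondecreasing in $\alpha$.

At order one, (1) gives
$$\min D(R\Vert F)=\operatorname{Tr}[\gamma B\log B]-\operatorname{Tr}[\sigma\log A].\tag{3}$$
At the other orders, the minimum is $(\alpha-1)^{-1}\log q_\alpha$, where
$$q_\alpha(\sigma,\rho;H)=\operatorname{Tr}[H^{-1}B^\alpha H^{-1}A^{1-\alpha}]=\Vert X_\alpha\Vert_2^2,\qquad X_z=B^{z/2}H^{-1}A^{(1-z)/2}.\tag{4}$$

We use (4) for arbitrary positive definite $\sigma,\rho,H$, in any dimension. It is homogeneous of degrees $\alpha$, $1-\alpha$, and $0$ in its arguments. It is additive under direct sums and multiplicative under tensor products, and $q_\alpha(\sigma,\rho;H)=q_{1-\alpha}(\rho,\sigma;H)$. For $1<\alpha\le2$, it is nonincreasing in $\rho$ in the operator order.

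Let $q_\alpha^*(\sigma,\rho)$ be its supremum over $H$ if $\alpha<1$, and its infimum if $\alpha>1$. Then $M_\alpha=(\alpha-1)^{-1}\log q^*_\alpha$.

### 2.2 Constraints from the spectra

The first lemma combines complex interpolation with the usual method of antisymmetric tensor powers [9,10].

**Lemma 2.2 (Spectral constraints).** *For positive definite $\sigma,\rho,H$,*
$$q_\alpha(\sigma,\rho;H)\le\sum_is_i^\alpha r_i^{1-\alpha}\qquad(0<\alpha<1),\tag{5}$$
$$q_\alpha(\sigma,\rho;H)\ge k\prod_{i\le k}\bigl(s_i^\alpha r_i^{1-\alpha}\bigr)^{1/k}\qquad(\alpha>1,\ 1\le k\le d).\tag{6}$$

*Proof.* The map $z\mapsto\wedge^kX_z$ is entire, and its operator norm depends only on $\operatorname{Re}z$. By the three-lines theorem, $\varphi_k(\alpha)=\log\Vert\wedge^kX_\alpha\Vert^2$ is convex on $\mathbb R$. Since $X_0X_0^\dagger=\rho$ and $X_1^\dagger X_1=\sigma$,
$$\varphi_k(0)=\sum_{i\le k}\log r_i,\qquad\varphi_k(1)=\sum_{i\le k}\log s_i.$$
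The product of the $k$ largest squared singular values of $X_\alpha$ is therefore at most $\prod_{i\le k}s_i^\alpha r_i^{1-\alpha}$ for $0<\alpha<1$, and at least this number for $\alpha>1$. Log-majorization implies weak majorization, which gives (5). The arithmetic–geometric mean inequality gives (6). ∎

### 2.3 References with separated scales

For $Y>0$ and a subspace $\mathcal L$, let $Y_{\mathcal L}$ be the compression of $Y$ to $\mathcal L$, and let $Y/\mathcal L=((Y^{-1})_{\mathcal L^\perp})^{-1}$ be its Schur complement. Write $\operatorname{eig}_i$ for the $i$th largest eigenvalue. Cauchy interlacing, applied to $Y^{-1}$, gives
$$\operatorname{eig}_i(Y/\mathcal L)\ge\operatorname{eig}_{i+\dim\mathcal L}(Y).\tag{7}$$

**Lemma 2.3 (Splitting).** *Let $\sigma,\rho>0$, and let $H_1,H_2>0$ act on $\mathcal L,\mathcal L^\perp$. Suppose that $0<\alpha<1$, or that $1<\alpha<2$ and $\mathcal L$ is invariant under $\sigma$. Then*
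$$\lim_{\eta\downarrow0}q_\alpha(\sigma,\rho;H_1\oplus\eta H_2)=q_\alpha(\sigma_{\mathcal L},\rho_{\mathcal L};H_1)+q_\alpha(\sigma/\mathcal L,\rho/\mathcal L;H_2).\tag{8}$$

*Proof.* Put $H=H_1\oplus\eta H_2$, so that $A=(H_1\rho_{\mathcal L}H_1\oplus0)+O(\eta)$. The spectral gap gives a unitary $U=I+O(\eta)$ with
$$A=U(A_1\oplus\eta^2A_2)U^\dagger,\qquad A_1\to H_1\rho_{\mathcal L}H_1.$$
Since $\eta^2A^{-1}\to0\oplus H_2^{-1}(\rho^{-1})_{\mathcal L^\perp}H_2^{-1}$, we also have $A_2\to H_2(\rho/\mathcal L)H_2$. Likewise $B=V(B_1\oplus\eta^2B_2)V^\dagger$, with the corresponding limits.

The blocks of $K=V^\dagger H^{-1}U$ satisfy
$$K_{11}\to H_1^{-1},\qquad\eta K_{22}\to H_2^{-1},\qquad K_{12},K_{21}=O(1).$$
The squared Hilbert–Schmidt norms of the diagonal blocks of $V^\dagger X_\alpha U$ thus converge to the two terms in (8). The off-diagonal blocks are $O(\eta^{1-\alpha}\Vert K_{12}\Vert)$ and $O(\eta^\alpha)$, so they tend to zero for $0<\alpha<1$. If $\mathcal L$ is invariant under $\sigma$, we may take $V=I$. Then $K_{12}=O(\eta)$, and they also tend to zero for $1<\alpha<2$. ∎

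## 3 The optimum for a single copy

### 3.1 Commuting references: Umegaki's relative entropy and Keyl's rate function

Choose an eigenbasis of $\sigma$, ordered by decreasing eigenvalue, and let $\rho_{[k]}$ be the leading $k\times k$ block of $\rho$. Keyl's large-deviation rate function for state estimation [11] is
$$D_{\mathrm K}(\sigma\Vert\rho)=-S(\sigma)-\sum_{k=1}^d(s_k-s_{k+1})\log\det\rho_{[k]},\qquad s_{d+1}=0.\tag{9}$$
It does not depend on the choice of ordered eigenbasis.

**Proposition 3.1 (Commuting references).** *For faithful $\rho,\sigma$, the infimum of (3) over references commuting with $\rho$ is the Umegaki relative entropy $D(\sigma\Vert\rho)$. Its infimum over references commuting with $\sigma$ is $D_{\mathrm K}(\sigma\Vert\rho)$.*

*Proof.* The first term in (3) is the Belavkin–Staszewski relative entropy $D_{\mathrm{BS}}(\sigma\Vert\gamma)$. If $[\gamma,\rho]=0$, then (3) equals
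$$D(\sigma\Vert\rho)+D_{\mathrm{BS}}(\sigma\Vert\gamma)-D(\sigma\Vert\gamma).$$
We have $D_{\mathrm{BS}}(\sigma\Vert\gamma)\ge D(\sigma\Vert\gamma)$ [12], with equality at the flat reference.

If $[\gamma,\sigma]=0$, choose the ordered eigenbasis so that $H$ is diagonal. Then (3) equals $-S(\sigma)+2\operatorname{Tr}[\sigma\log H]-\operatorname{Tr}[\sigma\log A]$. Operator Jensen gives $(\log A)_{[k]}\le\log A_{[k]}$, so
$$\operatorname{Tr}[\sigma\log A]\le\sum_k(s_k-s_{k+1})\log\det A_{[k]}=2\operatorname{Tr}[\sigma\log H]+\sum_k(s_k-s_{k+1})\log\det\rho_{[k]}.$$
This proves the lower bound.

For the upper bound, let $1<\alpha<2$ and split off the basis vectors one at a time by Lemma 2.3. This gives diagonal matrices $H$ for which $q_\alpha$ approaches $\sum_ks_k^\alpha\pi_k^{1-\alpha}$, where $\pi_k=\det\rho_{[k]}/\det\rho_{[k-1]}$ and $\det\rho_{[0]}=1$. Use $D\le D_\alpha$ and let $\alpha\downarrow1$. The resulting bound is $\sum_ks_k\log(s_k/\pi_k)$, which equals (9). ∎

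For commuting $\rho,\sigma$, both infima are the classical relative entropy. To go below it, the reference must commute with neither state.

### 3.2 Arbitrary references: the ordered spectra

**Theorem 3.2 (Sharp spectral approximation).** *Let $0<\alpha<1$ and $c_\alpha=\alpha^\alpha(1-\alpha)^{1-\alpha}$. For faithful $\rho,\sigma$ with decreasingly ordered spectra $\mathbf r,\mathbf s$,*
$$D_\alpha(\mathbf s\Vert\mathbf r)\le M_\alpha(\sigma\Vert\rho)\le D_\alpha(\mathbf s\Vert\mathbf r)+\frac{\log(1/c_\alpha)}{1-\alpha}.\tag{10}$$
*The additive constant cannot be reduced, even for commuting qubit states.*

*Proof.* The lower bound is (5). For the upper bound, we show by induction on the dimension that
$$q_\alpha^*(\sigma,\rho)\ge c_\alpha\sum_is_i^\alpha r_i^{1-\alpha}$$
for all positive definite $\sigma,\rho$. Dimension one is immediate.

Choose unit eigenvectors $u$ of $\sigma$ and $u'$ of $\rho$ for their largest eigenvalues, with $c=\langle u,u'\rangle\ge0$. Let $v$ be the unit vector along $\sqrt\alpha\,u+\sqrt{1-\alpha}\,u'$. Then
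$$|\langle u,v\rangle|^2=\frac{(\sqrt\alpha+c\sqrt{1-\alpha})^2}{1+2c\sqrt{\alpha(1-\alpha)}}\ge\alpha,$$
and similarly $|\langle u',v\rangle|^2\ge1-\alpha$. Apply (8) with $\mathcal L=\mathbb Cv$. The first term is
$$\langle v,\sigma v\rangle^\alpha\langle v,\rho v\rangle^{1-\alpha}\ge c_\alpha s_1^\alpha r_1^{1-\alpha}.$$
By (7) and induction, the supremum of the second term is at least $c_\alpha\sum_{i\ge2}s_i^\alpha r_i^{1-\alpha}$. This proves (10).

For sharpness, take $\sigma=\operatorname{diag}(1-\varepsilon,\varepsilon)$ and $\rho=\operatorname{diag}(\varepsilon,1-\varepsilon)$, so that $\mathbf s=\mathbf r$. We must show that $\limsup q_\alpha\le c_\alpha$ along any sequence $\varepsilon\to0$, with arbitrary references. After rescaling and passing to a subsequence, we may assume
$$H\to\begin{pmatrix}x&z\\\bar z&y\end{pmatrix}\ne0,\qquad t:=|z|^2\le xy.$$
By the symmetry $\alpha\leftrightarrow1-\alpha$, we may also assume $x>0$. The eigenvalues of $B$ then satisfy $\mu_1\to x^2+t$ and $\mu_2\to0$.

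In (1), the $R$-probability of $l=2$ is $\mu_2\operatorname{Tr}[H^{-2}Q_2]=\operatorname{Tr}[\sigma\widetilde Q_2]$. Here $\widetilde Q_2=\mu_2^{-1}\sqrt\sigma HQ_2H\sqrt\sigma$ is the lower spectral projection of $\sqrt\sigma H^2\sqrt\sigma$. The latter matrix tends to $\operatorname{diag}(x^2+t,0)$, so this probability tends to zero. By Hölder's inequality, so does the contribution of $l=2$ to $q_\alpha$.

Since $\mu_1H^{-1}Q_1H^{-1}\le\sigma$, the contribution of $l=1$ is at most $\mu_1^{\alpha-1}\operatorname{Tr}[\sigma A^{1-\alpha}]$. This tends to zero if $t=0$. Otherwise it tends to
$$\Bigl(\frac t{x^2+t}\Bigr)^{1-\alpha}\Bigl(\frac t{y^2+t}\Bigr)^\alpha\le\Bigl(\frac y{x+y}\Bigr)^{1-\alpha}\Bigl(\frac x{x+y}\Bigr)^\alpha\le c_\alpha.\qquad∎$$

Thus $F$ and $R$ can be much harder to distinguish than $\rho$ and $\sigma$. This is consistent with data processing, because the two states are prepared from different labels by different devices.

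**Corollary 3.3 (The limiting overlap is one half).** *Let $\rho\ne\sigma$ be faithful states with the same spectrum. For $n$ copies, the supremum of $\sum_{i,j}\sqrt{F_{ij}R_{ij}}$ over references and implementations lies between $1/2$ and $(1+\Phi^n)/2$. In particular, it converges to $1/2$.*

*Proof.* The supremum is $q^*_{1/2}(\sigma^{\otimes n},\rho^{\otimes n})$, so the lower bound follows from (10). For the upper bound, it suffices to show that any two faithful states satisfy
$$q_{1/2}(\sigma,\rho;H)\le(1+\Phi)/2.\tag{11}$$
Put $X=H^{-1}\sqrt A$ and $Y=H^{-1}\sqrt B$. Then $XX^\dagger=\rho$, $YY^\dagger=\sigma$, and $q_{1/2}=\operatorname{Tr}[XY]$. The matrices $X\pm Y$ are similar to Hermitian matrices and so have real spectra. Hence
$$4\operatorname{Tr}[XY]=\operatorname{Tr}[(X+Y)^2]-\operatorname{Tr}[(X-Y)^2]\le\Vert X+Y\Vert_2^2\le2+2\Phi.$$
The last step uses $|\operatorname{Tr}[X^\dagger Y]|\le\Phi$, which follows by polar decomposition. ∎

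**Remark 3.4 (Collective references are necessary).** With a product reference, (11) bounds the overlap for $n$ copies by $((1+\Phi)/2)^n$. For $\rho\ne\sigma$, every Rényi divergence of order at least $1/2$ then has a positive rate.

## 4 Hiding the eigenvectors above order one

The constant in (10) diverges as $\alpha\uparrow1$, so higher orders need a different construction. We first neutralize one small eigenvalue of $\rho$ by spreading its eigenvector over many scales of the reference.

**Lemma 4.1 (A dyadic reference).** *On $\mathbb C^m$, with $m\ge2$, let*
$$H_0=\sum_{i=1}^m2^{-i}e_ie_i^\dagger,\qquad v=c\sum_{i=1}^m2^{-i/2}e_i,\qquad\Pi=vv^\dagger,$$
*where $c^2=(1-2^{-m})^{-1}\le2$. Let*
$$\rho_0=2^{-m}\Pi+(I-\Pi),\qquad\sigma_0=x\Pi+y(I-\Pi),\qquad x,y\in[0,1].$$
*Then $A=H_0\rho_0H_0$ and $B=H_0\sigma_0H_0$ satisfy*
$$A^{-1/2}\le3m^3H_0^{-1},\qquad B^{3/2}\le3m^3H_0^3.\tag{12}$$
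*Consequently, $q_\alpha(\sigma_0,\rho_0;H_0)\le9m^7$ for $1<\alpha\le3/2$.*

*Proof.* We have $A^{-1}\le H_0^{-2}+2^mH_0^{-1}\Pi H_0^{-1}$. Put
$$f_i=2^{-i/2}e_i-2^{-(i+1)/2}e_{i+1}\quad(i<m),\qquad f_m=2^{-m/2}e_m.$$
For $i<m$, the vector $H_0^{-1}f_i$ is orthogonal to $v$, while $\langle v,H_0^{-1}f_m\rangle=c$. For every $i$, it follows that $\Vert f_i\Vert^2\le\frac32\,2^{-i}$ and $\langle f_i,A^{-1}f_i\rangle\le3\cdot2^i$. Therefore
$$\Vert A^{-1/4}f_i\Vert^2\le\Vert f_i\Vert\,\Vert A^{-1/2}f_i\Vert\le3.$$
Since $2^{-j/2}e_j=\sum_{i\ge j}f_i$, the triangle inequality gives $2^{-j}\langle e_j,A^{-1/2}e_j\rangle\le3m^2$. The positive operator $H_0^{1/2}A^{-1/2}H_0^{1/2}$ thus has trace at most $3m^3$, which proves the first inequality.

For the second, put
$$f_1'=2^{3/2}e_1,\qquad f_i'=2^{3i/2}e_i-2^{3(i-1)/2}e_{i-1}\quad(i\ge2).$$
For $i\ge2$, the vector $H_0f_i'$ is orthogonal to $v$, so $Bf_i'=yH_0^2f_i'$. Hence $\langle f_i',Bf_i'\rangle\le\frac32\,2^i$ and $\Vert Bf_i'\Vert^2\le3\cdot2^{-i}$, and
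$$\Vert B^{3/4}f_i'\Vert^2\le\Vert B^{1/2}f_i'\Vert\,\Vert Bf_i'\Vert\le3.$$
This bound also holds for $i=1$, because $\Vert B\Vert\le1/4$. Since $2^{3j/2}e_j=\sum_{i\le j}f_i'$, the same argument bounds the trace of $H_0^{-3/2}B^{3/2}H_0^{-3/2}$ by $3m^3$.

For $1<\alpha\le3/2$, both $2(\alpha-1)$ and $2\alpha/3$ lie in $(0,1]$. Raising (12) to these powers by the Löwner–Heinz inequality gives
$$A^{1-\alpha}\le3m^3H_0^{2-2\alpha},\qquad B^\alpha\le3m^3H_0^{2\alpha}.$$
Substitution in (4) yields $q_\alpha\le9m^6\operatorname{Tr}I=9m^7$. ∎

An eigenvalue $2^{-m}$ thus costs only a power of $m$. Using this reference in parallel, we can neutralize any sufficiently small fraction of the spectrum of $\rho$.

**Lemma 4.2 (Few small eigenvalues).** *Let $1<\alpha\le3/2$, and let $\sigma,\rho>0$ act in dimension $d$. Suppose that $\sigma\le sI$ has at most $\nu$ distinct eigenvalues, and that $\rho\ge2^{-m}rI$ for some $r>0$ and integer $m\ge2$. If at most $d/(2\nu^2m)$ eigenvalues of $\rho$ are smaller than $r$, then*
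$$q_\alpha^*(\sigma,\rho)\le13m^7d\,s^\alpha r^{1-\alpha}.$$

*Proof.* Let $\mathcal K$ be the smallest $\sigma$-invariant subspace containing the eigenvectors of $\rho$ with eigenvalue below $r$. It is spanned by their projections onto the eigenspaces of $\sigma$, so $\dim\mathcal K\le d/(2\nu m)$. Let $\Pi_{\mathcal K}$ be its projection. We have both $\rho\ge r(I-\Pi_{\mathcal K})$ and $\rho\ge2^{-m}r\Pi_{\mathcal K}$, so
$$\rho\ge\rho':=\frac r2\bigl(2^{-m}\Pi_{\mathcal K}+I-\Pi_{\mathcal K}\bigr).$$
By monotonicity, it suffices to bound $q^*_\alpha(\sigma,\rho')$.

The restriction of $\sigma$ to $\mathcal K^\perp$ has an eigenspace of dimension at least $d/(2\nu)\ge m\dim\mathcal K$. Fix an orthonormal basis of this eigenspace, and an orthonormal eigenbasis of $\sigma$ on $\mathcal K$. Group each vector of the latter with $m-1$ vectors of the former, using disjoint groups.

On the span of each group, $(\sigma,\rho')$ is unitarily equivalent to a pair $(s\sigma_0,r\rho_0/2)$ from Lemma 4.1. Use $H_0$ there, and the identity on the remaining space. Each group, and each remaining dimension, contributes at most $9m^7s^\alpha(r/2)^{1-\alpha}$. The claim follows from $9\sqrt2<13$. ∎

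We now split a general pair into blocks to which Lemma 4.2 applies.

**Proposition 4.3 (A bound independent of the eigenvectors).** *Let $1<\alpha\le3/2$, and let $\rho,\sigma$ be faithful. Suppose that $\sigma$ has at most $\nu$ distinct eigenvalues and that $r_d\ge2^{-m}r_1$ for an integer $m\ge2$. Put*
$$w=2\nu^2m,\qquad\Gamma=6\nu w,\qquad k_*=\lceil d-d/(2w)\rceil,$$
*and let $J\ge0$ be the least integer with $\Gamma2^J>d/2$. Then*
$$q_\alpha^*(\sigma,\rho)\le13m^7\Bigl(\Gamma\sum_{j=0}^{J-1}2^js_{2^j}^\alpha\,r_{\Gamma2^j}^{1-\alpha}+d\,s_{2^J}^\alpha\,r_{k_*}^{1-\alpha}\Bigr).\tag{13}$$

*Proof.* We construct decreasing $\sigma$-invariant subspaces $\mathcal H_0,\dots,\mathcal H_J$, where $\mathcal H_j$ has codimension $n_j=(w+1)(2^j-1)$. Write $\sigma_j=\sigma_{\mathcal H_j}$ and $\rho_j=\rho/\mathcal H_j^\perp$. We maintain the bounds
$$\operatorname{eig}_i(\sigma_j)\le s_{i+2^j-1},\qquad\operatorname{eig}_i(\rho_j)\ge r_{i+n_j}.$$
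The second always holds by (7), and the first is trivial for $j=0$.

Let $j<J$, and put $k=2^j$ and $N=4\nu wk$. Then $N+n_j\le\Gamma k\le d$. The projection $P$ onto $N$ leading eigenvectors of $\rho_j$ therefore exists and satisfies $\rho_j\ge r_{\Gamma k}P$.

Let $\mathcal K$ be spanned by $k$ leading eigenvectors of $\sigma_j$. Its orthogonal complement in $\mathcal H_j$ splits into at most $\nu$ subspaces on which $\sigma_j$ is scalar. The projection $E$ onto one of them satisfies
$$\operatorname{Tr}[EPE]\ge\frac{N-k}\nu\ge\frac N{2\nu}.$$
The operator $EPE$ has rank at most $N$, so its eigenvalues below $1/(4\nu)$ contribute at most $N/(4\nu)$ to the trace. As $\Vert EPE\Vert\le1$, at least $N/(4\nu)=wk$ of its eigenvalues are at least $1/(4\nu)$. Let $\mathcal G$ be spanned by $wk$ corresponding orthonormal eigenvectors.

The subspace $\mathcal L=\mathcal K\oplus\mathcal G$ is $\sigma$-invariant and has dimension $(w+1)k$. The compression of $\rho_j$ to $\mathcal G$ is at least $rI$, where $r=r_{\Gamma k}/(4\nu)$. Its compression to $\mathcal L$ thus has at most $k$ eigenvalues below $r$, and it is at least $r_dI\ge2^{-m}rI$. Lemma 4.2 gives
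$$q_\alpha^*\bigl((\sigma_j)_{\mathcal L},(\rho_j)_{\mathcal L}\bigr)\le13m^7(w+1)k\,s_k^\alpha r^{1-\alpha}\le13m^7\,\Gamma k\,s_k^\alpha r_{\Gamma k}^{1-\alpha}.$$

Set $\mathcal H_{j+1}=\mathcal H_j\ominus\mathcal L$. Since $\mathcal L$ contains $\mathcal K$, the eigenvalue bound holds for $\sigma_{j+1}$. Moreover $\rho_j/\mathcal L=\rho_{j+1}$, so Lemma 2.3 yields
$$q_\alpha^*(\sigma_j,\rho_j)\le13m^7\,\Gamma k\,s_k^\alpha r_{\Gamma k}^{1-\alpha}+q_\alpha^*(\sigma_{j+1},\rho_{j+1}).$$

Finally, the minimality of $J$ gives $n_J\le(w+1)d/\Gamma\le d/2$. By (7), the number of eigenvalues of $\rho_J$ below $r_{k_*}$ is at most
$$d-k_*\le\frac d{2w}\le\frac{\dim\mathcal H_J}w.$$
Lemma 4.2, with $s=s_{2^J}$ and $r=r_{k_*}$, gives the last term of (13). ∎

## 5 The rate for many copies

For $0\le x\le\log d$, define
$$\ell_\rho(x)=\max\Bigl\{\sum_ip_i\log r_i:\ S(\mathbf p)\ge x\Bigr\},\tag{14}$$
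where $\mathbf p$ ranges over probability distributions and $S(\mathbf p)$ is the Shannon entropy. Define $\ell_\sigma$ in the same way. These functions are nonincreasing, concave, and upper semicontinuous, hence continuous on $[0,\log d]$.

**Theorem 5.1 (The optimal rate up to order 3/2).** *Let $\rho,\sigma$ be faithful states in dimension $d$. For $0<\alpha\le3/2$ with $\alpha\ne1$,*
$$M_\alpha^\infty(\sigma\Vert\rho)=\frac1{\alpha-1}\max_{0\le x\le\log d}\bigl\{x+\alpha\ell_\sigma(x)+(1-\alpha)\ell_\rho(x)\bigr\}.\tag{15}$$
*At order one,*
$$M_1^\infty(\sigma\Vert\rho)=\min\{D(\omega\Vert\rho):S(\omega)=S(\sigma)\},\tag{16}$$
*where $\omega$ ranges over all density operators. In particular, $M_1^\infty(\sigma\Vert\rho)=0$ if and only if $S(\rho)=S(\sigma)$.*

*Proof.* Let $r_k^{(n)}$ and $s_k^{(n)}$ be the decreasingly ordered eigenvalues of the tensor powers, and put $x_k=n^{-1}\log k$. We begin with two standard estimates, which hold for either state. The first is
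$$\log r_k^{(n)}\le\frac1k\sum_{i\le k}\log r_i^{(n)}\le n\ell_\rho(x_k).\tag{17}$$
Indeed, take the uniform distribution on the $k$ most probable strings, and let $\mathbf p$ be the average of its $n$ marginals. Subadditivity and concavity of entropy give $S(\mathbf p)\ge x_k$, and the middle expression in (17) equals $n\sum_ip_i\log r_i$.

The second estimate is that, whenever $0<\theta_n<1$ and $\log\theta_n=o(n)$,
$$\log r_k^{(n)}\ge n\ell_\rho(x_k)-o(n)\qquad\text{uniformly for }k\le(1-\theta_n)d^n.\tag{18}$$
Fix $\varepsilon>0$. If $x_k\le\log d-\varepsilon$, approximate a maximizer for $\ell_\rho(x_k+\varepsilon)$ by a type $\mathbf p$. Its class contains at least $(n+1)^{-d}e^{nS(\mathbf p)}$ strings, which exceeds $k$ for large $n$, uniformly in $k$. Thus $\log r_k^{(n)}\ge n\ell_\rho(x_k+\varepsilon)-o(n)$.

If $x_k>\log d-\varepsilon$, use $\ell_\rho(\log d)=d^{-1}\sum_i\log r_i$. By Hoeffding's inequality, only an exponentially small fraction of all strings have log-probability below $n(\ell_\rho(\log d)-\varepsilon)$. This fraction is eventually smaller than $\theta_n$. Uniform continuity of $\ell_\rho$ now gives (18).

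Denote the maximum in (15) by $\Psi(\alpha)$, and put $q_n^*=q_\alpha^*(\sigma^{\otimes n},\rho^{\otimes n})$. Choose $k_n\le d^n/2$ such that $n^{-1}\log k_n$ converges to a maximizer.

For $\alpha<1$, Theorem 3.2 shows that $q_n^*$ is within a constant factor of $\sum_k(s_k^{(n)})^\alpha(r_k^{(n)})^{1-\alpha}$. By (17), the $k$th term is at most $e^{n\Psi(\alpha)}/k$. By (18), the first $k_n$ terms sum to at least $e^{n\Psi(\alpha)-o(n)}$. This proves (15) for $\alpha<1$.

For $1<\alpha\le3/2$, apply (6) with $k=k_n$, using (18) for $\sigma$ and (17) for $\rho$. This gives $q_n^*\ge e^{n\Psi(\alpha)-o(n)}$.

For the opposite bound, apply Proposition 4.3 to the tensor powers, with $\nu=(n+1)^d$ and $m=O(n)$. Then $w$, $\Gamma$, and $J$ are polynomially bounded in $n$. For large $n$, every index in (13) is at most $(1-1/(4w))d^n$, so (18) applies to $\rho$, while (17) applies to $\sigma$. In each term, the dimension factor and the two indices agree up to polynomial factors. By uniform continuity, each term is at most $e^{n\Psi(\alpha)+o(n)}$, uniformly in $j$. This completes the proof of (15).

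For order one, observe that
$$x+\ell_\sigma(x)=\max_{S(\mathbf p)\ge x}\{x-S(\mathbf p)-D(\mathbf p\Vert\mathbf s)\}\le0,\tag{19}$$
with equality exactly at $x_0=S(\sigma)$. Thus $\Psi(1)=0$, and the maximizer at $\alpha=1$ is unique. Since $\Psi$ is the maximum of a compact, continuous family of affine functions, it is differentiable at $1$, with
$$\Psi'(1)=\ell_\sigma(x_0)-\ell_\rho(x_0)=-x_0-\ell_\rho(x_0).$$
Monotonicity of $M_\alpha^\infty$ in $\alpha$ now gives $M_1^\infty=\Psi'(1)$.

It remains to identify this number. If $S(\omega)=x_0$, the diagonal of $\omega$ in an eigenbasis of $\rho$ has entropy at least $x_0$. Hence $D(\omega\Vert\rho)\ge-x_0-\ell_\rho(x_0)$. Conversely, mix a maximizer for $\ell_\rho(x_0)$ with the point mass at $i=1$ until its entropy equals $x_0$. This does not decrease $\sum_ip_i\log r_i$, so the resulting diagonal state attains the bound. ∎

**Remark 5.2 (The hidden part is extractable work).** Let $\rho\propto e^{-\beta\mathsf E}$ be a Gibbs state, with $\beta>0$. Equation (16) becomes
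$$D(\sigma\Vert\rho)-M_1^\infty(\sigma\Vert\rho)=\beta\Bigl(\operatorname{Tr}[\sigma\mathsf E]-\min_{S(\omega)=S(\sigma)}\operatorname{Tr}[\omega\mathsf E]\Bigr).$$
The bracket is the asymptotic work per copy that collective unitaries can extract from $\sigma$ [6]. Compared with the flat reference, the best references remove exactly this contribution from the rate.

**Remark 5.3 (Comparison with unitary rotations).** For $\sigma=I/d$, Theorem 5.1 gives $M_\alpha^\infty=D(I/d\Vert\rho)$ throughout $1\le\alpha\le3/2$. Unitary rotations, even collective ones, leave the usual rate $D_\alpha(I/d\Vert\rho)$ unchanged. That rate is strictly larger when $\alpha>1$ and $\rho\ne I/d$.

## 6 The eigenvectors above order 3/2

The restriction to $\alpha\le3/2$ in Section 4 is necessary. The mechanism is analogous to a classical fact of interpolation theory: a boundary condition affects a fractional Sobolev space only above smoothness $1/2$ [13]. Here the smoothness is $\alpha-1$.

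We use the Heinz–Kato inequality [14] in the following form. Let $\Theta,\Sigma$ be positive definite operators and $T$ a linear operator on a finite-dimensional Hilbert space. If $\Vert T\Vert\le a$ and $\Vert\Theta T\Sigma^{-1}\Vert\le b$, then $\Vert\Theta^tT\Sigma^{-t}\Vert\le a^{1-t}b^t$ for $0\le t\le1$.

**Theorem 6.1 (A fidelity bound for every reference).** *For faithful $\rho,\sigma$ in dimension $d$ and $3/2\le\alpha\le2$,*
$$M_\alpha(\sigma\Vert\rho)\ge\frac{2\alpha-3}{\alpha-1}\log\frac1{\Phi^2}-3\log\bigl(e(1+\log d)\bigr).$$
*Consequently,*
$$M_\alpha^\infty(\sigma\Vert\rho)\ge\frac{2\alpha-3}{\alpha-1}\log\frac1{\Phi^2}.\tag{20}$$

*Proof.* Put $\delta=\alpha-1\in[1/2,1]$ and $q=q_\alpha(\sigma,\rho;H)$. We first prove, for all positive definite $\sigma,\rho,H$, that
$$(\operatorname{Tr}[\sigma^2])^{2\delta}\le q\,(s_1r_1)^{1-\delta}\,(\operatorname{Tr}[\sigma\rho\sigma])^{2\delta-1}.\tag{21}$$

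On matrices with the Hilbert–Schmidt inner product, define
$$\Theta(W)=HWH^{-1},\qquad\Sigma(W)=B^{1/2}WA^{-1/2},\qquad T(W)=X_1^\dagger W.$$
The operators $\Theta$ and $\Sigma$ are positive definite, and
$$TX_1=\sigma,\qquad\Sigma^\delta X_1=X_\alpha,\qquad\Theta TW=\Sigma(W)X_0^\dagger.$$
Since $\Vert X_1\Vert^2=s_1$ and $\Vert X_0\Vert^2=r_1$, the Heinz–Kato inequality gives
$$\Vert\Theta^tTW\Vert_2^2\le s_1^{1-t}r_1^t\,\Vert\Sigma^tW\Vert_2^2\qquad(0\le t\le1).$$

Let $C=\Sigma(\sigma X_0)$. For every $W$,
$$\langle C,W\rangle=\langle\sigma,\Theta TW\rangle=\langle\Theta^\delta TX_1,\Theta^{1-\delta}TW\rangle.$$
Applying the preceding bound at $t=\delta$ and $t=1-\delta$ yields $\Vert\Sigma^{-(1-\delta)}C\Vert_2^2\le s_1r_1q$. Directly from the definition, $\Vert\Sigma^{-1}C\Vert_2^2=\operatorname{Tr}[\sigma\rho\sigma]$.

Because $\delta\ge1/2$, the exponent $\delta$ lies between $1-\delta$ and $1$. Log-convexity of $t\mapsto\Vert\Sigma^{-t}C\Vert_2^2$ therefore gives
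$$\Vert\Sigma^{-\delta}C\Vert_2^2\le(s_1r_1q)^{(1-\delta)/\delta}\,(\operatorname{Tr}[\sigma\rho\sigma])^{(2\delta-1)/\delta}.$$
In an eigenbasis of $H$, with eigenvalues $\xi_i$,
$$\langle C,X_1\rangle=\langle\sigma,\Theta\sigma\rangle=\frac12\sum_{i,j}|\sigma_{ij}|^2\Bigl(\frac{\xi_i}{\xi_j}+\frac{\xi_j}{\xi_i}\Bigr)\ge\operatorname{Tr}[\sigma^2].$$
Also $\langle C,X_1\rangle^2\le q\,\Vert\Sigma^{-\delta}C\Vert_2^2$ by Cauchy–Schwarz. Combining these three bounds and raising to the power $\delta$ proves (21).

We now apply (21) to $\wedge^k\sigma$, $\wedge^k\rho$, and $\wedge^kH$. Put $\kappa=(k!)^{1/k}$ and $\bar s=(s_1\cdots s_k)^{1/k}$, so that $\Vert\wedge^k\sigma\Vert=\bar s^{\,k}$ and $\operatorname{Tr}[(\wedge^k\sigma)^2]\ge\bar s^{\,2k}$. Every $Y\ge0$ satisfies $\operatorname{Tr}[\wedge^kY]\le(\operatorname{Tr}Y/\kappa)^k$. Hence
$$q_\alpha(\wedge^k\sigma,\wedge^k\rho;\wedge^kH)=\Vert\wedge^kX_\alpha\Vert_2^2\le(q/\kappa)^k,\qquad\Vert\wedge^k\rho\Vert\le\kappa^{-k},$$
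$$\operatorname{Tr}[\wedge^k(\sigma\rho\sigma)]\le\Vert\wedge^k\sigma\Vert\,\Vert\wedge^k(\sqrt\rho\sqrt\sigma)\Vert_1^2\le(\bar s\,\Phi^2/\kappa^2)^k.$$
Substituting and taking $k$th roots gives
$$\bar s^{\,4\delta}\le\frac q\kappa\Bigl(\frac{\bar s}\kappa\Bigr)^{1-\delta}\Bigl(\frac{\bar s\,\Phi^2}{\kappa^2}\Bigr)^{2\delta-1},\qquad\text{that is,}\qquad q\ge(\kappa\bar s)^{3\delta}\,\Phi^{-2(2\delta-1)}.$$

We have $\kappa\bar s\ge ks_k/e$. Since $\sum_ks_k=1$, some $k$ satisfies $ks_k\ge1/(1+\log d)$. This proves the first assertion. For $n$ copies the fidelity is $\Phi^n$ and the correction is $O(\log n)$, which gives (20). ∎

**Corollary 6.2 (The transition).** *Let $\rho\ne\sigma$ be faithful states with the same spectrum, and let $0<\alpha\le2$. Then*
$$M_\alpha^\infty(\sigma\Vert\rho)=0\quad\Longleftrightarrow\quad\alpha\le3/2.$$

*Proof.* For $\alpha\le3/2$, use Theorem 5.1 and (19), with $\ell_\rho=\ell_\sigma$. For $\alpha>3/2$, use (20) and $\Phi<1$. ∎

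The flat reference gives $M^\infty_\alpha(\rho\Vert\rho)=0$. For $3/2<\alpha\le2$, the rate is therefore not a function of the two spectra.

The dependence on the eigenvectors can be computed exactly when $\sigma$ is pure. For $\alpha>1$, formula (4) extends continuously to singular $\sigma$, and we use it to define $M_\alpha^\infty$ there.

**Proposition 6.3 (Pure states and the optimal coefficient).** *Let $\rho$ be faithful, let $u$ be a unit vector, and let $3/2\le\alpha<2$. Then*
$$M_\alpha^\infty(uu^\dagger\Vert\rho)=\log\frac1{r_1}+\frac{2\alpha-3}{\alpha-1}\log\frac{r_1}{\langle u,\rho u\rangle}.\tag{22}$$
*For these orders, no larger coefficient is valid in (20) for all faithful pairs.*

*Proof.* Inequality (21) extends to singular $\sigma$ by continuity. Applied to tensor powers, it gives the lower bound in (22).

For the upper bound, put $\varepsilon=\langle u,\rho u\rangle^n$ and $m=\max\{2,\lceil\log_2(r_1^n/\varepsilon)\rceil\}=O(n)$. For large $n$, let $r=r^{(n)}_{m+1}$, which equals $r_1^ne^{-o(n)}$ by (18). The span of $m+1$ leading eigenvectors of $\rho^{\otimes n}$ contains an $(m-1)$-dimensional subspace $\mathcal G$ orthogonal to both $u^{\otimes n}$ and $(\rho u)^{\otimes n}$.

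Identify $\mathcal L=\mathbb Cu^{\otimes n}\oplus\mathcal G$ with the space of Lemma 4.1, sending $u^{\otimes n}$ to $v$. The compression of $\rho^{\otimes n}$ to $\mathcal L$ is block diagonal, with blocks $\varepsilon\ge2^{-m}r$ and at least $rI$. It therefore dominates $r\rho_0$.

In Lemma 4.1 we have $\Vert A^{-1}\Vert\le5\cdot4^m$ and $\langle v,H_0^{-1}v\rangle\le2m$. With $\delta=\alpha-1$, the first inequality in (12) gives
$$q_\alpha(\Pi,\rho_0;H_0)=\Vert H_0v\Vert^{2\delta}\langle v,A^{-\delta}v\rangle\le6m^4(5\cdot4^m)^{\delta-1/2}.$$
The invariant case of Lemma 2.3 does not use invertibility of $\sigma$, if $\sigma/\mathcal L$ is read as its restriction to $\mathcal L^\perp$. Here that restriction vanishes. Hence
$$q_\alpha^*\le6m^4r^{-\delta}(5\cdot4^m)^{\delta-1/2}=r_1^{-n\delta}\,(r_1^n/\varepsilon)^{2\delta-1}e^{o(n)},$$
which proves (22).

Finally, $M_\alpha^\infty$ is an infimum of continuous functions of $\sigma$, so it is upper semicontinuous. A bound of the form (20) for all faithful pairs thus extends to pure $\sigma$. In (22), keep $\Phi^2=\langle u,\rho u\rangle=1/2$ and let $r_1\to1$. The coefficient is then seen to be at most $(2\alpha-3)/(\alpha-1)$. ∎

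## 7 Discussion

For faithful states and Rényi orders up to $3/2$, the irreversibility rate that survives every choice of reference is determined by the spectra. For relative entropy, equal entropies suffice to make it vanish. Higher orders give more weight to records with large likelihood ratios, and above $3/2$ these records distinguish any two different states at a positive rate.

We have not determined the rate for general mixed states when $3/2<\alpha\le2$. Another question concerns the resources needed by the reference. Ours are collective and have widely separated eigenvalues. Bounding their condition number by $e^{n\zeta}$ defines, for $\zeta\ge0$, relative-entropy rates between the Umegaki value and (16). Computing these rates would show how extreme a prior must be to conceal a given amount of irreversibility.

## References

[1] F. Buscemi, *Quantum f-divergences from retrodictive tests: a unifying classical variational principle*, arXiv:2610.29696 (2026).

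[2] Á. Capel and P. Costa Rico, *Geodesic quantum f-divergences*, arXiv:2608.15833 (2026).

[3] K. Matsumoto, *A new quantum version of f-divergence*, arXiv:1311.4722.

[4] L. Zhang and S.-M. Fei, *Quantum fidelity and relative entropy between unitary orbits*, J. Phys. A **47**, 055301 (2014).

[5] H. M. Nguyen, H. A. Nguyen, and C. T. Le, *Optimization of maximal quantum f-divergences between unitary orbits*, arXiv:2601.08268 (2026).

[6] R. Alicki and M. Fannes, *Entanglement boost for extractable work from ensembles of quantum batteries*, Phys. Rev. E **87**, 042123 (2013).

[7] C. C. Aw and P. Sidajaya, *Schrödinger bridges via the hacking of Bayesian priors in classical and quantum regimes*, arXiv:2603.18665 (2026).

[8] A. Afham and C. Ferrie, *Riemannian-geometric generalizations of quantum fidelities and Bures–Wasserstein distance*, arXiv:2410.04937 (2024).

[9] R. Bhatia, *Matrix Analysis*, Springer (1997).

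[10] T. Ando and F. Hiai, *Log majorization and complementary Golden–Thompson type inequalities*, Linear Algebra Appl. **197–198**, 113–131 (1994).

[11] M. Keyl, *Quantum state estimation and large deviations*, Rev. Math. Phys. **18**, 19–60 (2006); arXiv:quant-ph/0412053.

[12] F. Hiai and D. Petz, *The proper formula for relative entropy and its asymptotics in quantum probability*, Commun. Math. Phys. **143**, 99–114 (1991).

[13] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I, Springer (1972).

[14] T. Kato, *A generalization of the Heinz inequality*, Proc. Japan Acad. **37**, 305–308 (1961).
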